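# Exact Cramér and Berry–Esseen asymptotics for martingales with a prescribed marginal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is lost in the nonuniform Berry–Esseen bound of Fan, Grama and Liu when Bernstein's condition is imposed without conditioning. Let $\mu$ be a standardized law with a positive continuous density $\exp\{-(a+o(1))|y|^\alpha\}$. Among martingale differences with marginal law $\mu$ and conditional variances one, we find the exact asymptotics of the largest and smallest values of $\log\big(\mathbf P(S_n>x)/(1-\Phi(x))\big)$, for $0\le x=o(n^{\alpha/(2\alpha+4)})$. When also $x/\sqrt{\log n}\to\infty$, each extreme is attained asymptotically by a single stationary ergodic sequence. Cramér's zone $o(n^{1/6})$ shrinks to exactly $o(n^{1/10})$ for Laplace marginals and $o(n^{1/8})$ for standard normal marginals.

**AMS Subject Classification:** 60G42; 60F05; 60F10; 60G10; 62E20

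## 1. Introduction

Let $X_1,\dots,X_n$ be random variables with a common law $\mu$ of mean zero and variance one, and put $S_n=n^{-1/2}\sum_{i=1}^nX_i$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. If the $X_i$ are independent and $\mu$ has an exponential moment, Cramér's theorem (see Petrov (1975), Chapter VIII) gives
$$\log\frac{\mathbf P(S_n>x)}{1-\Phi(x)}=O\Big(\frac{1+x^3}{\sqrt n}\Big),\qquad 0\le x=o(\sqrt n).\tag{1.1}$$
The two tails are therefore equivalent in the zone $0\le x=o(n^{1/6})$.

For martingale differences $(\xi_i,\mathcal F_i)_{i\le n}$, set $S_n=\sum_i\xi_i$ and $\langle S\rangle_n=\sum_i\mathbf E[\xi_i^2|\mathcal F_{i-1}]$. The usual hypotheses, with $\epsilon\in(0,1/2]$ and $\delta\in[0,1/2]$, are:

**(A1)** $\big|\mathbf E[\xi_i^k|\mathcal F_{i-1}]\big|\le\frac12k!\,\epsilon^{k-2}\,\mathbf E[\xi_i^2|\mathcal F_{i-1}]$ for all $k\ge2$ and all $i$.

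**(A2)** $|\langle S\rangle_n-1|\le\delta^2$.

Under these conditions, Fan, Grama and Liu (2013, inequality (14)) extended work of Bolthausen (1982) and of Grama and Haeusler (2000) as follows. There are absolute constants $c_1,C>0$ such that, for $\delta\le c_1$ and $0\le x\le c_1/\epsilon$,
$$\Big|\log\frac{\mathbf P(S_n>x)}{1-\Phi(x)}\Big|\le C\Big(x^3\epsilon+x^2\delta^2+(1+x)(\epsilon|\log\epsilon|+\delta)\Big).\tag{1.2}$$
The same authors (2017, Theorem 2.1) then obtained, for every real $x$,
$$|\mathbf P(S_n\le x)-\Phi(x)|\le C(1+x^2)\Big(\epsilon|\log\epsilon|+\frac{\delta}{1+|x|}\Big)e^{-\widehat x^2/2},\qquad \widehat x=\frac{2|x|/\sqrt{1+\delta^2}}{1+\sqrt{1+2|x|\epsilon/(1+\delta^2)}}.\tag{1.3}$$

After their Corollary 2.2, they remark that the rate deteriorates if (A1) is replaced by its unconditional form:

**(A1′)** $\big|\mathbf E[\xi_i^k]\big|\le\frac12k!\,\epsilon^{k-2}\,\mathbf E[\xi_i^2]$ for all $k\ge2$ and all $i$.

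They refer to Lesigne and Volný (2001). That paper shows that martingale differences with bounded exponential moments satisfy $\mathbf P(\sum_{i\le n}X_i>n)=O(e^{-cn^{1/3}})$, and that the power $1/3$ is optimal for stationary ergodic sequences. It assumes no control of the conditional variances, so it does not tell us what remains of (1.2) and (1.3) when (A2) is kept.

The closest result in that direction is due to Su and Sun (2026). Assuming $\langle S\rangle_n=1$ and an unconditional exponential moment of order $\alpha$, they prove that the worst uniform error has order $(\log n)^{1+1/\alpha}/\sqrt n$. They also show that the worst error over rectangles in $\mathbf R^d$ tends to zero exactly when $\log d=o(n^{\alpha/(3\alpha+2)})$. Their bounds concern absolute errors and hold up to constant factors. Optimal Cramér zones for stationary sequences under dependence-decay conditions, which we do not impose, are given by Jirak (2026).

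We find the worst relative error, with its exact constant, when the conditional variances equal one and the marginal law is prescribed. For example, we construct a stationary ergodic martingale difference sequence with conditional variances one, *each of whose terms is standard normal*, such that
$$\log\frac{\mathbf P(S_n>x)}{1-\Phi(x)}\sim\frac{x^4}{9\sqrt n}\qquad\text{whenever } \frac{x}{\sqrt{\log n}}\to\infty \text{ and } x=o(n^{1/4}).$$
No sequence of this kind has an asymptotically larger error. We also show that under (A1′) and $\langle S\rangle_n=1$, for small $\epsilon$ and $0\le x\le\epsilon^{-1/5}$, the optimal substitute for (1.3) has order
$$\epsilon\,(x^2+|\log\epsilon|)^2e^{-x^2/2}.\tag{1.4}$$

Section 2 contains the results, and Section 3 a consequence for confidence bounds. The proofs are in Sections 4 and 5 and Appendix A.

## 2. Main Results

Fix $a,\alpha>0$. We assume the following.

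**(B)** The law $\mu$ has mean zero, variance one, and a positive continuous density $f$ with $-\log f(y)\sim a|y|^\alpha$ as $|y|\to\infty$.

Let $\mathcal M_n(\mu)$ be the class of adapted sequences $X=(X_k,\mathcal F_k)_{k\le n}$, on any probability space, such that for $1\le k\le n$
$$\mathbf E[X_k|\mathcal F_{k-1}]=0,\qquad \mathbf E[X_k^2|\mathcal F_{k-1}]=1,\qquad X_k\text{ has law }\mu .\tag{2.1}$$
Put
$$S_k=\frac1{\sqrt n}\sum_{i=1}^kX_i,\qquad \Lambda_n(X,x)=\log\frac{\mathbf P(S_n>x)}{1-\Phi(x)}.$$
With the constants
$$K=\frac{\alpha}{6(\alpha+1)(2a)^{1/\alpha}},\qquad \omega=4\varphi(1)=\sqrt{\frac{8}{\pi e}},$$
define
$$R_n(x)=\frac K{\sqrt n}\,\frac{\varphi(x)}{1-\Phi(x)}\Big(\omega\,(x^2+\log n)^{1+1/\alpha}+(1-\omega)\,x^{2+2/\alpha}\Big).$$

**Theorem 2.1.** *Assume (B), and let $x_n=o(n^{\alpha/(2\alpha+4)})$. Then, uniformly in $0\le x\le x_n$,*
$$\sup_{X\in\mathcal M_n(\mu)}\Lambda_n(X,x)\sim R_n(x),\qquad \inf_{X\in\mathcal M_n(\mu)}\Lambda_n(X,x)\sim-R_n(x).$$

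We make three remarks.

1. The tails are equivalent, uniformly over the class, for $0\le x=o(n^{\alpha/(6\alpha+4)})$, and this zone cannot be enlarged. With $x^2$ in the role of $\log d$, its exponent agrees with the threshold of Su and Sun (2026).

2. When $x/\sqrt{\log n}\to\infty$, we have $R_n(x)\sim Kx^{3+2/\alpha}/\sqrt n$. This equals $x^4/(9\sqrt n)$ for the normal law. The Laplace density $2^{-1/2}e^{-\sqrt2|y|}$ has even moments $k!\,2^{-k/2}$. In that case $\xi_i=X_i/\sqrt n$ satisfies (A1′) with $\epsilon=(2n)^{-1/2}$, and $R_n(x)\sim\epsilon x^5/24$.

3. Informally, a path ending near $x$ lies near $xt$ at time $tn$. This event has probability about $e^{-\ell}$, where $\ell=x^2t/2-\frac12\log(1-t)$. On an event this rare, the marginal law leaves room for conditional skewness $(\ell/a)^{1/\alpha}$, and $R_n(x)$ is the accumulated effect of that skewness.

For the uniform distance, we can add the exact constant to the order found by Su and Sun.

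**Corollary 2.2.** *Assume (B). Then*
$$\sup_{X\in\mathcal M_n(\mu)}\ \sup_{x\in\mathbf R}|\mathbf P(S_n\le x)-\Phi(x)|\sim\frac{2K}{\pi\sqrt e}\,\frac{(\log n)^{1+1/\alpha}}{\sqrt n}.$$

For $x=O(\sqrt{\log n})$, our extremal examples depend on $n$ and $x$. Beyond that range, one sequence serves for all $n$ and $x$.

**Theorem 2.3.** *Assume (B). There are strictly stationary ergodic sequences $X^+$ and $X^-$, satisfying (2.1) for all $k\in\mathbf Z$, such that*
$$\Lambda_n(X^\pm,x_n)\sim\pm K\,\frac{x_n^{3+2/\alpha}}{\sqrt n}$$
*for every sequence $x_n=o(n^{\alpha/(2\alpha+4)})$ with $x_n/\sqrt{\log n}\to\infty$.*

In particular, at $x_n=y\,n^{\alpha/(6\alpha+4)}$ with $y>0$, the ratio of the tails tends to $\exp\{\pm Ky^{3+2/\alpha}\}$.

Finally, we return to general martingales under (A1′).

**Theorem 2.4.** *There are absolute constants $c_0,C>0$ such that the following holds for $\epsilon,\delta\le c_0$ and $0\le x\le c_0\epsilon^{-1/3}$. Under (A1′) and (A2),*
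$$\Big|\log\frac{\mathbf P(S_n>x)}{1-\Phi(x)}\Big|\le C\Big((1+x)\big(\epsilon(x^2+|\log\epsilon|)^2+\delta\big)+x^2\delta^2\Big).\tag{2.2}$$
*Conversely, some martingale satisfying (A1′) and $\langle S\rangle_n=1$ has*
$$\log\frac{\mathbf P(S_n>x)}{1-\Phi(x)}\ge C^{-1}(1+x)\,\epsilon\,(x^2+|\log\epsilon|)^2.\tag{2.3}$$

For $\delta=0$ and $x\le\epsilon^{-1/5}$, the right side of (2.2) is bounded, which gives (1.4). For $x=\epsilon^{-\gamma}$ with $1/5<\gamma<1/3$, the stationary Laplace sequence $X^+$ exceeds the bound (1.3) by a factor $\exp\{(1/24+o(1))\epsilon x^5\}$.

Several ingredients of the proofs are known. We use Lindeberg's method, and the conjugate measure as in Grama and Haeusler (2000). Producing a logarithm by adapting the steps to the partial sum goes back to Bolthausen (1982); Su and Sun (2026) do this through the sign of the skewness. Large increments on rare events appear in Lesigne and Volný (2001). The stationary example is driven by a mixture of exponential supermartingales in the manner of Robbins (1970), summed over starting times as in the Shiryaev–Roberts statistic.

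## 3. An Application in Statistics

Consider the regression on a constant with observations $\theta+X_k$, $1\le k\le n$. Suppose that the noise $X$ belongs to $\mathcal M_n(\mu)$, where $\mu$ is the standard normal law. The least squares estimator $\theta_n$ is the sample mean.

Given $p_n\in(0,1/2]$, define $x_n$ by $1-\Phi(x_n)=p_n$. Let $p_n(X)$ be the probability that the interval $[\theta_n-x_n/\sqrt n,\infty)$ misses $\theta$. For independent noise, $p_n(X)=p_n$ at every level.

**Theorem 3.1.** *Suppose that $h_n=\log(1/p_n)=o(\sqrt n)$. Then $p_n(X)/p_n\to1$ uniformly over $\mathcal M_n(\mu)$ if and only if $h_n=o(n^{1/4})$. If $h_n/\log n\to\infty$, then both $\sup_Xp_n(X)$ and $p_n(X^+)$ have the form*
$$p_n\exp\Big\{\Big(\frac49+o(1)\Big)\frac{h_n^2}{\sqrt n}\Big\}.$$

## 4. Proofs of Theorems 2.1, 2.3 and 2.4

After some preparation we prove Theorem 2.3, which also supplies part of Theorem 2.1.

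For these two theorems, let $x\ge0$ depend on $n$, with $x=o(n^{\alpha/(2\alpha+4)})$. By passing to subsequences, it suffices to treat two cases:
$$\text{(I)}\quad x^2=O(\log n),\qquad\qquad\text{(II)}\quad x^2/\log n\to\infty .$$
We always take $n$ large. Constants $C$ may depend on $\mu$. Error terms are uniform in $k$ and in $X\in\mathcal M_n(\mu)$.

Put
$$Q(y)=(y/a)^{1/\alpha},\quad L=x^2+\log n,\quad B=Q(20L),\quad \beta=\frac B{\sqrt n},\quad t_k=\frac kn,\quad\tau_k=1-t_k .$$
Then $B\to\infty$ and $(1+x)\beta\to0$. Moreover,
$$R_n(x)=\frac{\varphi(x)}{3\sqrt n\,(1-\Phi(x))}\Big(\int_0^{x^2/2}Q+\omega\int_{x^2/2}^{L/2}Q\Big)\asymp(1+x)\beta L,\tag{4.1}$$
and
$$|Q(y)-Q(y')|\le CB\big(|y-y'|/L\big)^{\min(1,1/\alpha)},\qquad y,y'\in[0,20L].\tag{4.2}$$

Differences bounded by $\epsilon$ satisfy (A1). The results quoted under (A1) and (A2) remain valid for nontrivial $\mathcal F_0$, as one sees by inserting an initial zero difference. Inequalities (1.2) and (1.3) also apply conditionally on the past, through regular conditional distributions.

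### 4.1. Auxiliary results

We first truncate without changing the conditional means or variances.

**Lemma 4.1.** *Let $X\in\mathcal M_n(\mu)$. After enlarging the filtration by independent variables, there are martingale differences $\bar X_k$ with conditional variances one such that $|\bar X_k|\le B$, and $\bar X_k=X_k$ whenever $|\bar X_k|>2$. Outside an event $\Omega_0$ of probability at most $e^{-4L}$, we have for all $k$*
$$\bar X_k=X_k,\qquad \mathbf E\big[|\bar X_k-X_k|+|\bar X_k^3-X_k^3|\,\big|\,\mathcal F_{k-1}\big]\le1/n .$$

*Proof.* Let $p_k=\mathbf E[X_k^2\mathbf 1_{\{|X_k|>B\}}|\mathcal F_{k-1}]\le1$. With a new variable $U_k$ uniform on $(0,1)$, put $A_k=\{|X_k|>B\}\cup\{U_k<p_k\}$. Then
$$p_k\le\mathbf P(A_k|\mathcal F_{k-1})\le2p_k,\qquad \mathbf E[X_k^2\mathbf 1_{A_k}|\mathcal F_{k-1}]\le2p_k .$$
Hence the mean $c_k$ and standard deviation $s_k$ of $X_k$, given $\mathcal F_{k-1}$ and $A_k$, satisfy $c_k^2+s_k^2\le2$.

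Set $\bar X_k=X_k$ off $A_k$. On $A_k$, set $\bar X_k=c_k\pm s_k$ with a new fair sign. This preserves the first two conditional moments, and $|\bar X_k|\le2$ on $A_k$.

By (B), $\mathbf P(A_k)\le e^{-18L}$. The Cauchy–Schwarz inequality gives
$$\mathbf E\big[|\bar X_k-X_k|+|\bar X_k^3-X_k^3|\big]\le Ce^{-9L}.$$
Since $n\le e^L$, Markov's inequality and a union bound finish the proof. ∎

Write
$$\bar S_k=\frac1{\sqrt n}\sum_{i\le k}\bar X_i,\qquad m_k=\mathbf E[\bar X_{k+1}^3|\mathcal F_k].$$
We have $|m_k|\le B$. For $b\ge2$ we also have $|m_k|\le b+\mathbf E[|X_{k+1}|^3\mathbf 1_{\{|X_{k+1}|>b\}}|\mathcal F_k]$. Thus (B) implies
$$\mathbf E(|m_k|-b)_+\le\exp\{-(1-o(1))ab^\alpha\},\qquad b\to\infty.\tag{4.3}$$

Let $\Psi_k=\sum_{i\le k}\log\mathbf E[e^{x\bar X_i/\sqrt n}|\mathcal F_{i-1}]$. The conjugate measure $\mathbf P_x$, with expectation $\mathbf E_x$, has density $e^{x\bar S_k-\Psi_k}$ on $\mathcal F_k$.

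**Lemma 4.2.** *The following hold for $1\le k\le n$.*

(i) $|\Psi_k-x^2t_k/2|\le Cx^3\beta$.

(ii) $\mathbf P_x(A)\le e^{x^2/2+Cx^3\beta}\,\mathbf P(A)^{1/2}$ *for $A\in\mathcal F_n$.*

(iii) *If $T_i$ are martingale differences with $|T_i|\le B$ and conditional variances at most one, then for $0<\eta\le1$,*
$$\mathbf P_x\Big(\Big|\frac1{\sqrt n}\sum_{i\le k}T_i-\frac xn\sum_{i\le k}\mathbf E[T_i\bar X_i|\mathcal F_{i-1}]\Big|>\eta x\Big)\le2e^{-\eta^2x^2/2+Cx^3\beta}.$$

(iv) $\sup_y\big|\mathbf P_x(\bar S_k-xt_k\le y)-\Phi(y/\sqrt{t_k})\big|\le C\beta L/\sqrt{t_k}$.

*Proof.* A centered variable $\chi$ with $|\chi|\le h\le1$ satisfies
$$\big|\log\mathbf Ee^\chi-\tfrac12\mathbf E\chi^2\big|\le Ch\,\mathbf E\chi^2.$$
Applied conditionally, this gives (i). It also gives $\mathbf Ee^{2x\bar S_n-2\Psi_n}\le e^{x^2+Cx^3\beta}$, and (ii) follows by Cauchy–Schwarz.

For $|\theta|\le x$, the same estimate yields
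$$\log\mathbf E_x[e^{\theta T_i/\sqrt n}|\mathcal F_{i-1}]\le\frac1n\Big(x\theta\,\mathbf E[T_i\bar X_i|\mathcal F_{i-1}]+\frac{\theta^2}2+Cx^3\beta\Big).$$
The exponential Markov inequality with $\theta=\pm\eta x$ proves (iii).

Lemmas 3.1 and 4.2 of Fan, Grama and Liu (2013) together give the following. Under (A1) and $\langle S\rangle_n=1$, the conjugate measure with parameter $0\le\lambda\le1/(2\epsilon)$ satisfies
$$\sup_y|\mathbf P_\lambda(S_n-\lambda\le y)-\Phi(y)|\le C\epsilon(\lambda^2+|\log\epsilon|).$$
Apply this to $(\bar X_i/\sqrt k)_{i\le k}$, with $\epsilon=\beta/\sqrt{t_k}$ and $\lambda=x\sqrt{t_k}$. This proves (iv) when $\epsilon\le1/2$. Otherwise (iv) is trivial. ∎

For $0\le t<1$, set
$$\tau=1-t,\qquad z=\frac{x-s}{\sqrt\tau},\qquad u(t,s)=1-\Phi(z).$$
The derivatives in $s$ are $u^{(j)}=\tau^{-j/2}H_{j-1}(z)\varphi(z)$, where $H_j$ is the monic Hermite polynomial of degree $j$. In particular,
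$$u^{(3)}=\tau^{-3/2}(z^2-1)\varphi(z).$$
A subscript $k$ on a function of $(t,s)$ means evaluation at $(t_k,\bar S_k)$. Thus $u_0=1-\Phi(x)$.

**Lemma 4.3.** *For $0\le k\le n-2$,*
$$\Big|\mathbf E[u_{k+1}|\mathcal F_k]-u_k-\frac{m_k}{6n^{3/2}}u_k^{(3)}\Big|\le\frac{C\beta^2}n\sup\big(|u^{(4)}|+\beta|u^{(5)}|\big),$$
*where the supremum is over $t_k\le t\le t_{k+1}$ and $|s-\bar S_k|\le\beta$.*

*Proof.* Expand $u(t_{k+1},\cdot)$ to third order at $\bar S_k$. The conditional fourth moment of the increment is at most $\beta^2/n$. Since $\partial_tu=-u^{(2)}/2$,
$$\Big(u+\frac{u^{(2)}}{2n}\Big)(t_{k+1},\bar S_k)=u_k+O(n^{-2}\sup|u^{(4)}|),$$
$$u^{(3)}(t_{k+1},\bar S_k)=u^{(3)}_k+O(n^{-1}\sup|u^{(5)}|).$$
Now use $|m_k|\le B$ and $1/n\le\beta^2$. ∎

We next describe the steps used in the examples. For $b\ge1$ and $\sigma\in\{-1,1\}$, let $\pi_b^\sigma$ be the centered law on $\{\sigma b,-\sigma/b\}$. Its variance is one. Let $\nu_b^\sigma$ be the law of
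$$\sqrt{1-b^{-2}}\;Y+b^{-1}\zeta,\tag{4.4}$$
where $Y\sim\pi_b^\sigma$ and $\zeta$ is independent and uniform on $[-\sqrt3,\sqrt3]$. This law has mean zero and variance one, and
$$\sigma\int y^3\,\nu_b^\sigma(dy)=b(1-b^{-2})^{5/2}\ge b-3.\tag{4.5}$$
Its density is at most $b$ and vanishes outside $[-b-2,b+2]$. Consequently
$$\nu_b^\sigma\le D(b)\,\mu,\qquad\text{where } D(b)=\frac b{\min_{|y|\le b+2}f(y)} .$$
The function $D$ is continuous and strictly increasing, and $\log D(b)\sim ab^\alpha$.

**Lemma 4.4.** *Let $A$ be an event, and let $b\ge1$ and $\sigma\in\{-1,1\}$ be random variables with $\mathbf E[D(b);A]\le1/2$. Then there is a law $\mu'$ of mean zero and variance one such that*
$$\mathbf E[\nu_b^\sigma;A]+\mathbf P(A^c)\,\mu'=\mu .$$

*Proof.* The measure $\mathbf E[\nu_b^\sigma;A]$ is at most $\mu/2$. Its first moment is zero, and its mass and second moment both equal $\mathbf P(A)$. Subtract it from $\mu$ and divide by $\mathbf P(A^c)$. ∎

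### 4.2. Proof of Theorem 2.3

We work in case (II). Here $\log n=o(x^2)$, $x^3\beta=o(x^2)$, and
$$R_n(x)\sim\frac{x^3}{6\sqrt n}\int_0^1Q(x^2t/2)\,dt=K\frac{x^{3+2/\alpha}}{\sqrt n}\asymp x^3\beta.\tag{4.6}$$
Call a family of events *negligible* if, for some $c>0$, their $\mathbf P_x$-probabilities are at most $e^{-cx^2}$ for large $n$. Unions of $O(n)$ members of such a family are again negligible. By Lemma 4.2(ii), events of $\mathbf P$-probability at most $e^{-4L}$ are negligible.

Below, $c$ may depend on a small fixed number $\eta>0$. The constants $C$, and those in $O(\cdot)$, do not.

**Lemma 4.5.** *Let $\sigma\in\{-1,1\}$, and let $\gamma_0,\dots,\gamma_{n-1}\in[-B,B]$ be nonrandom. If the events $\{\sigma m_k<\gamma_k\}$ are negligible, then*
$$\sigma\Lambda_n(X,x)\ge\frac{x^3}{6n^{3/2}}\sum_{k<n}\gamma_k-o(x^3\beta).$$

*Proof.* Fix $0<\eta\le1/4$ and put $r=\lfloor(1-\eta)n\rfloor$. For $k\le r$, let
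$$A_k=\{|\bar S_k-xt_k|\le\eta^2x,\ \ \sigma m_k\ge\gamma_k\}\in\mathcal F_k .$$
The complements are negligible, by the hypothesis and Lemma 4.2(iii) with $T_i=\bar X_i$. Chernoff's bound gives $u(t,s)\le e^{-x^2/2}e^{xs-x^2t/2}$, and also $\mathbf 1_{\{s>x\}}\le e^{xs-x^2}$. By Lemma 4.2(i), it follows that
$$\mathbf E[u_k+u_{k+1};A_k^c]+\mathbf P(\bar S_n>x,\ A_k^c)\le e^{-x^2/2-cx^2}.\tag{4.7}$$

On $A_k$ we have $|z_k/(x\sqrt{\tau_k})-1|\le\eta$, so $z_k\to\infty$ uniformly. Over the rectangle in Lemma 4.3, $z^2$ varies by $o(1)$. Mills' ratio therefore gives $u_k^{(3)}=x^3u_k(1+O(\eta))$, and $\sup|u^{(j)}|\le Cx^ju_k$ for $j=4,5$. As $x\beta\to0$, Lemma 4.3 becomes
$$\mathbf E[u_{k+1}|\mathcal F_k]=u_k\Big(1+\frac{x^3}{6n^{3/2}}\big(m_k+O(\eta B)\big)\Big)\qquad\text{on }A_k .$$

With $C$ large enough, put
$$q_k=1+\frac{\sigma x^3}{6n^{3/2}}(\gamma_k-C\eta B),\qquad \Pi_k=q_0\cdots q_{k-1}.$$
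Then $q_k=1+o(1)$ and $\log\Pi_k=O(x^3\beta)$. The preceding expansion and (4.7) imply
$$\sigma(\mathbf Eu_{k+1}-q_k\mathbf Eu_k)\ge-2e^{-x^2/2-cx^2}.$$
Divide by $\Pi_{k+1}$ and sum over $k<r$. This gives $\sigma(\mathbf Eu_r/\Pi_r-u_0)\ge-u_0/n$, and hence
$$\sigma\log\frac{\mathbf Eu_r}{u_0}\ge\frac{x^3}{6n^{3/2}}\sum_{k<n}\gamma_k-C\eta x^3\beta.\tag{4.8}$$

It remains to treat the last $n-r$ steps. Apply (1.2) conditionally on $\mathcal F_r$, at the level $z_r$ and with $\epsilon=\beta/\sqrt{\tau_r}$. On $A_r$ we obtain
$$\mathbf P(\bar S_n>x|\mathcal F_r)=u_r\exp\{O(\eta x^3\beta+x\beta\log n)\}=u_r\exp\{O(\eta x^3\beta)\}.$$
By (1.2) again, $\mathbf P(\bar S_n>x)=e^{-x^2/2+o(x^2)}$. So the terms in (4.7) and the event $\Omega_0$ cause relative errors $O(1/n)=o(x^3\beta)$. Therefore
$$\log\mathbf P(S_n>x)=\log\mathbf Eu_r+O(\eta x^3\beta).$$
Combine this with (4.8) and let $\eta\downarrow0$. ∎

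**Step 1: a bound for the whole class.** Let $b=Q(x^2(t_k/2+2\eta))$. By (4.3),
$$\mathbf P(|m_k|>b+1)\le\exp\{-x^2(t_k/2+2\eta-o(1))\}.$$
Outside the negligible event $\{\bar S_k>xt_k+\eta x\}$, the density of $\mathbf P_x$ on $\mathcal F_k$ is at most $\exp\{x^2(t_k/2+\eta+o(1))\}$. Thus the events $\{|m_k|>b+1\}$ are negligible.

Apply Lemma 4.5 with $\gamma_k=-(b+1)$ and both signs. Letting $\eta\downarrow0$ and using (4.2) and (4.6), we get
$$\sup_{X\in\mathcal M_n(\mu)}|\Lambda_n(X,x)|\le(1+o(1))R_n(x).\tag{4.9}$$

**Step 2: the stationary sequence.** Fix $\sigma\in\{-1,1\}$. For a sequence $(Y_i)_{i\in\mathbf Z}$, define
$$Z_k=\sum_{j\ge1}\frac1{j(j+1)}\int_0^1\!\!\int_0^1\exp\Big\{\sum_{i=k-j+1}^k\min(\lambda Y_i,\theta)-\frac j2e^\theta\lambda^2\Big\}\,d\lambda\,d\theta,\tag{4.10}$$
$$b_k=D^{-1}\big(\max(Z_k,D(1))\big).$$
The next lemma is proved in Appendix A.

**Lemma 4.6.** *There is a stationary ergodic sequence $(Y_k)_{k\in\mathbf Z}$ with $\mathbf EZ_k\le1$ such that, given $(Y_i)_{i\le k}$, the variable $Y_{k+1}$ has law $\pi_{b_k}^\sigma$.*

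Take independent copies $\zeta_k$ of $\zeta$, independent of $Y$. Let $\mathcal F_k$ be generated by $(Y_i,\zeta_i)_{i\le k}$. Since $D(b_0)$ is integrable, there is $b_*\ge2$ with $\mathbf E[D(b_0);b_0>b_*]\le1/2$. Let $\mu'$ be given by Lemma 4.4 for $A=\{b_0>b_*\}$. Define $X_{k+1}$ as follows.

- If $b_k>b_*$, use (4.4) with $b_k$, $Y_{k+1}$ and $\zeta_{k+1}$.
- If $b_k\le b_*$, use $\zeta_{k+1}$ as a randomizer so that, given $\mathcal F_k$, the pair $(X_{k+1},Y_{k+1})$ is the increasing quantile coupling of $\mu'$ and $\pi_{b_k}^\sigma$.

By Lemma 4.4, $X$ satisfies (2.1). It is a factor of the product of an ergodic sequence and an i.i.d. sequence, so it is stationary and ergodic. Its definition involves neither $n$ nor $x$. We call it $X^+$ or $X^-$ according to $\sigma$.

We have $\mathbf E[X_{k+1}Y_{k+1}|\mathcal F_k]=\kappa(b_k)$, where $\kappa(b)=\sqrt{1-b^{-2}}$ for $b>b_*$. On $[1,b_*]$, $\kappa(b)$ is the covariance of two nondecreasing, nonconstant quantile functions. It is therefore positive, and it is continuous in $b$. Hence $\kappa_0=\inf_{b\ge1}\kappa(b)>0$.

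**Step 3: its skewness under $\mathbf P_x$.** Fix $0<\eta<\kappa_0/8$. Since $\mathbf P(b_k>B)\le1/D(B)\le e^{-19L}$, the events $\{b_k>B\}$ are negligible. Apply Lemma 4.2(iii) to $T_i=Y_i\mathbf 1_{\{b_{i-1}\le B\}}$. Off $\Omega_0$, replacing $\bar X_i$ by $X_i$ changes $\mathbf E[T_i\bar X_i|\mathcal F_{i-1}]$ by at most $B/n$. Thus, outside a negligible event, for all $1\le k\le n$,
$$|Y_k|\le B,\qquad \frac1{\sqrt n}\sum_{i=1}^kY_i\ge\frac xn\sum_{i=0}^{k-1}\kappa(b_i)-2\eta^2x.\tag{4.11}$$
We work on the event where (4.11) holds, and off $\Omega_0$.

For $0\le h\le1$, we claim that
$$\frac1{\sqrt n}\sum_{i=1}^kY_i\ge hxt_k\quad\Longrightarrow\quad\log Z_k\ge\frac{h^2x^2t_k}2-o(x^2).\tag{4.12}$$
To see this, keep only the term $j=k$ in (4.10), and restrict the integral to
$$0\le\lambda-hx/\sqrt n\le1/n,\qquad 2x\beta\le\theta\le4x\beta.$$
There $\lambda Y_i\le\theta$, so the exponent is at least $h^2x^2t_k/2-o(x^2)$. The weight times the area is at least $n^{-4}=e^{-o(x^2)}$. This proves (4.12).

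We use (4.12) twice. First, for $t_k\ge\eta$, (4.11) allows $h=\kappa_0/2$. Hence $b_k\to\infty$ and $\kappa(b_k)\to1$, uniformly over these $k$. Substituting this back into (4.11) gives
$$\frac1{\sqrt n}\sum_{i=1}^kY_i\ge x(t_k-2\eta).$$
Second, for $t_k\ge7\eta$, we take $h=1-2\eta/t_k$ and obtain $\log Z_k\ge x^2(t_k/2-2\eta-o(1))$. By (4.5) and Lemma 4.1,
$$\sigma m_k\ge b_k-4\ge Q\big(x^2(t_k/2-3\eta)\big).$$

Apply Lemma 4.5 with the last expression as $\gamma_k$ when $t_k\ge7\eta$, and with $\gamma_k=-B$ otherwise. Letting $\eta\downarrow0$ gives $\sigma\Lambda_n(X,x)\ge(1-o(1))R_n(x)$. Together with (4.6) and (4.9), this proves Theorem 2.3. ∎

### 4.3. Proof of Theorem 2.1

Case (II) follows from (4.9) and Theorem 2.3, so assume (I). Then $L\asymp\log n$, and $\beta L^j\to0$ for every $j$. In particular $R_n(x)\to0$.

It therefore suffices to show that the extremes of $\mathbf P(S_n>x)-u_0$ are $\pm u_0R_n(x)+o(\rho)$, where
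$$\rho=\beta L\varphi(x)\asymp u_0R_n(x).$$
Let $r$ now be the largest integer with $\sqrt{\tau_r}\ge\beta L^3$. Then $\sqrt{\tau_r}\sim\beta L^3$ and $\log(1/\tau_r)=\log n-O(\log L)$.

**Step 1: a first order expansion.** Put $v=(s-xt)/\sqrt\tau$. Then
$$z=x\sqrt\tau-v,\qquad \varphi(z)=\varphi(x)\,e^{xs-x^2t/2}\,e^{-v^2/2}.\tag{4.13}$$
Let $\mathcal N$ be standard normal, and let $g\ge0$ have finite total variation $\|g\|_{TV}$. For $1\le k\le r$, Lemma 4.2(i), (iv) and integration by parts give
$$\mathbf E\big[e^{x\bar S_k-x^2t_k/2}g(v_k)\big]=(1+o(1))\Big(\mathbf Eg\big(\sqrt{t_k/\tau_k}\,\mathcal N\big)+O\Big(\frac{\|g\|_{TV}\sqrt{\tau_k}}{L^2\sqrt{t_k}}\Big)\Big).\tag{4.14}$$
Define $G(t,s)=\varphi(x)e^{xs-x^2t/2-|v|}$. Using (4.14) when $t_k\ge1/2$, and Lemma 4.2(i) otherwise, we get
$$\mathbf EG_k\le C\varphi(x)\sqrt{\tau_k},\qquad 0\le k\le r.\tag{4.15}$$

By (4.13), $|u^{(j)}|\le C\tau^{-j/2}(1+x)^{j-1}G$ for $j=4,5$. On the rectangle of Lemma 4.3 we have $\tau_k/2\le\tau\le\tau_k$ and $G\le CG_k$, because $x\beta\le1$ and $x/n\le\beta\le\sqrt{\tau_k}$. The expected remainders in that lemma therefore sum to at most
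$$C\beta^2L^{3/2}\varphi(x)\,\frac1n\sum_{k<r}\tau_k^{-3/2}\le C\beta^2L^{3/2}\varphi(x)\,\tau_r^{-1/2}=o(\rho).$$

For the last $n-r$ steps, use (1.3) conditionally, with $\epsilon=\beta/\sqrt{\tau_r}\sim L^{-3}$ and $\delta=0$. For small $\epsilon$ we have $(1+z^2)e^{-\widehat z^2/2}\le Ce^{-2|z|}$. Since $x\sqrt{\tau_r}\le1$, (4.13) gives $e^{-2|z_r|}\le CG_r$. Hence, by (4.15),
$$|\mathbf P(\bar S_n>x)-\mathbf Eu_r|\le C\epsilon|\log\epsilon|\,\varphi(x)\sqrt{\tau_r}\le C\beta\varphi(x)\log L=o(\rho).$$
As $\mathbf P(\Omega_0)=o(\rho)$, we conclude that
$$\mathbf P(S_n>x)-u_0=\frac1{6n^{3/2}}\sum_{k<r}\mathbf E[m_ku_k^{(3)}]+o(\rho).\tag{4.16}$$

**Step 2: localization.** For $k<r$, put
$$d=L^{1/4},\qquad W_k=\{|v_k|\le d\},\qquad \ell_k=\frac{x^2t_k}2+\frac12\log\frac1{\tau_k},\qquad w_k=x^2+\frac\omega{\tau_k}.$$
Note that $0\le\ell_k\le L/2$ and $n^{-1}\sum_{k<r}w_k\le CL$.

On $W_k$ we have $|x\bar S_k-x^2t_k|\le xd=o(L)$. Thus (4.13) and (4.15) give
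$$\mathbf P(W_k)\le e^{-\ell_k+o(L)},\qquad |u_k^{(3)}|\,\mathbf 1_{W_k}\le\frac{\varphi(x)}{\tau_k}\,e^{\ell_k+o(L)}.\tag{4.17}$$

Let $J$ be $[-d,d]$ or its complement. Apply (4.14) to
$$g(v)=|(x\sqrt{\tau_k}-v)^2-1|\,e^{-v^2/2}\,\mathbf 1_J(v),$$
whose total variation is $O(L)$. Write $\Gamma_k=|(x\sqrt{\tau_k}-\sqrt{t_k}\,\mathcal N)^2-1|$. Multiplying the two Gaussian densities, we find for $k\ge1$
$$\mathbf E[|u_k^{(3)}|;v_k\in J]=(1+o(1))\frac{\varphi(x)}{\tau_k}\Big(\mathbf E[\Gamma_k;\sqrt{t_k}\,\mathcal N\in J]+O\Big(\frac1{L\sqrt{t_k}}\Big)\Big).$$
Here $\mathbf E[\Gamma_k;|\mathcal N|>d]\le CLe^{-d^2/4}$. Since $\mathbf E|\mathcal N^2-1|=\int|\varphi''|=\omega$, we also have
$$\mathbf E\Gamma_k=x^2\tau_k+\omega+O\big(\min\{1,(1+x)\sqrt{\tau_k}\}\big).$$
The error terms satisfy
$$\frac1n\sum_{1\le k<r}\frac1{\tau_k}\Big(\frac1{L\sqrt{t_k}}+Le^{-d^2/4}+\min\{1,(1+x)\sqrt{\tau_k}\}\Big)=O(\log L).$$
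For $k=0$ we have $|u_0^{(3)}|\le L\varphi(x)$, so that term may be ignored. Consequently
$$\frac1n\sum_{k<r}\Big(\mathbf E[|u_k^{(3)}|;W_k^c]+\big|\mathbf E[|u_k^{(3)}|;W_k]-\varphi(x)w_k\big|\Big)=o(L\varphi(x)).\tag{4.18}$$

We also need the relation
$$\frac{\varphi(x)}{6n^{3/2}}\sum_{k<r}Q(\ell_k)w_k=u_0R_n(x)+o(\rho).\tag{4.19}$$
We treat the two parts of $w_k$ separately, using (4.2).

In $n^{-1}\sum_{k<r} x^2Q(\ell_k)$, the terms with $\tau_k<1/L$ contribute $O(B)$. For the others, $\ell_k=x^2t_k/2+o(L)$. This sum is therefore $2\int_0^{x^2/2}Q+o(BL)$.

In $n^{-1}\sum_{k<r} Q(\ell_k)/\tau_k$, the terms with $\tau_k\ge1/L$ contribute $O(B\log L)$. For the others, $\ell_k=\frac12(x^2-\log\tau_k)+O(1)$. Since $n\tau_r\to\infty$, we may pass to an integral and substitute $y=\frac12(x^2-\log\tau)$. This sum is therefore $2\int_{x^2/2}^{L/2}Q+o(BL)$. Now (4.19) follows from (4.1).

**Step 3: the upper bound.** Fix $0<\eta<1$ and let $b_k=Q(\ell_k+\eta L)$. By (4.3) and (4.17),
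$$\mathbf E[|m_ku_k^{(3)}|;W_k]\le b_k\,\mathbf E[|u_k^{(3)}|;W_k]+\frac{\varphi(x)}{\tau_k}e^{-\eta L+o(L)}.$$
On $W_k^c$ use $|m_k|\le B$. Then (4.16) and (4.18) give
$$|\mathbf P(S_n>x)-u_0|\le\frac{\varphi(x)}{6n^{3/2}}\sum_{k<r}b_kw_k+o(\rho).$$
Letting $\eta\downarrow0$ and using (4.2) and (4.19), we obtain the bound $u_0R_n(x)+o(\rho)$.

**Step 4: the examples.** Fix $\sigma\in\{-1,1\}$ and a small $\eta>0$. Call $k$ *active* if $k<r$ and $\ell_k\ge2\eta L$. Now put $b_k=Q(\ell_k-\eta L)$ for active $k$, and $b_k=0$ otherwise.

Suppose that $X_1,\dots,X_k$ have been defined and satisfy (2.1). If $k$ is not active, take $X_{k+1}$ with law $\mu$, independent of the past.

If $k$ is active, let $W_k'=\{|S_k-xt_k|\le d\sqrt{\tau_k}\}$. Completing $X_1,\dots,X_k$ by independent variables gives a member of $\mathcal M_n(\mu)$, to which (4.17) and Lemma 4.1 apply. Hence, for large $n$ and uniformly in $k$,
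$$D(b_k)\,\mathbf P(W_k')\le e^{\ell_k-\eta L+o(L)}\big(e^{-\ell_k+o(L)}+e^{-4L}\big)\le\tfrac12 .$$
Let $\sigma_k$ be $\sigma$ times the sign of $u^{(3)}(t_k,S_k)$, with the sign of zero taken as $1$. On $W_k'$, give $X_{k+1}$ the conditional law $\nu_{b_k}^{\sigma_k}$. Off $W_k'$, give it the law $\mu'$ of Lemma 4.4. This defines $X\in\mathcal M_n(\mu)$.

By (4.5) and Lemma 4.1, for every $k<r$,
$$\sigma m_ku_k^{(3)}\ge(b_k-C)|u_k^{(3)}|\qquad\text{on }W_k\setminus\Omega_0.$$
Since $|u_k^{(3)}|\le Cn^{3/2}$, the event $\Omega_0$ contributes $O(\beta n^{3/2}e^{-4L})=o(\rho)$. So (4.16) and (4.18) yield
$$\sigma\big(\mathbf P(S_n>x)-u_0\big)\ge\frac{\varphi(x)}{6n^{3/2}}\sum_{k<r}b_kw_k-o(\rho).$$
Let $\eta\downarrow0$ and use (4.2) and (4.19). This proves Theorem 2.1. ∎

***Proof of Corollary 2.2.*** For $0\le x\le2\sqrt{\log n}$, Theorem 2.1 shows that the worst error at $x$ is asymptotic to $\Delta_n(x)=(1-\Phi(x))R_n(x)$, uniformly in $x$.

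The ratio $\Delta_n(x)/\Delta_n(0)$ tends to $e^{-x^2/2}$ locally uniformly, and it is at most $C(1+x^2)^{1+1/\alpha}e^{-x^2/2}$. Its supremum therefore tends to one. For $x>2\sqrt{\log n}$, both tails are $O(n^{-2})$ by monotonicity. Negative $x$ are handled by considering $-X$, whose marginal law also satisfies (B). Finally,
$$\Delta_n(0)=K\omega\varphi(0)\frac{(\log n)^{1+1/\alpha}}{\sqrt n},\qquad \omega\varphi(0)=\frac{2}{\pi\sqrt e}.\qquad∎$$

### 4.4. Proof of Theorem 2.4

Here all constants are absolute. Condition (A1′) gives $\mathbf E[\xi_i^2\cosh(\xi_i/(2\epsilon))]\le8\,\mathbf E\xi_i^2$. With $b=10\epsilon(x^2+|\log\epsilon|)$, it follows that
$$w:=\sum_i\mathbf E[\xi_i^2;|\xi_i|>b]\le32e^{-b/(2\epsilon)}=32\epsilon^5e^{-5x^2}.$$

Replace each $\xi_i$ by $\xi_i\mathbf 1_{\{|\xi_i|\le b\}}$ minus its conditional mean. This lowers $\langle S\rangle_n$ by an amount $V\in[0,2]$ with $\mathbf EV\le2w$. Append $N\ge2/b^2$ steps $\pm\sqrt{V/N}$ with independent fair signs. The new martingale has differences bounded by $2b$ and satisfies (A2). Its final value $S'$ obeys $\mathbf E(S'-S_n)^2\le3w$. By Chebyshev's inequality,
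$$\mathbf P(S'>x+\epsilon)-96\epsilon^3e^{-5x^2}\le\mathbf P(S_n>x)\le\mathbf P(S'>x-\epsilon)+96\epsilon^3e^{-5x^2}.$$

If $c_0$ is small, (1.2) applies to $S'$ at the levels $x\pm\epsilon$, with $2b$ in place of $\epsilon$. When $x-\epsilon<0$, use (1.3) at that level instead. Thus $|\log(\mathbf P(S'>x\pm\epsilon)/(1-\Phi(x)))|$ is bounded by the right side of (2.2). For small $c_0$ that bound is at most $1+x^2$, so $\mathbf P(S'>x\pm\epsilon)\ge C^{-1}e^{-2x^2}$. The additive terms above then cause relative errors $O(\epsilon^3)$, which proves (2.2).

For (2.3), let $\mu$ be the Laplace law, $n=\lceil1/(2\epsilon^2)\rceil$ and $\xi_i=X_i/\sqrt n$. Then (A1′) holds, $\langle S\rangle_n=1$, and
$$R_n(x)\asymp(1+x)\,\epsilon\,(x^2+|\log\epsilon|)^2.$$
There is $c>0$ such that $\sup_X\Lambda_n(X,x)>R_n(x)/2$ whenever $n\ge1/c$ and $0\le x\le cn^{1/6}$. Otherwise, exceptions for $c=1,\frac12,\frac13,\dots$ would contradict Theorem 2.1. This gives (2.3). ∎

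## 5. Proof of Theorem 3.1

We have $\log(p_n(X)/p_n)=\Lambda_n(X,x_n)$ and $1+x_n^2\asymp h_n$. Thus $x_n=o(n^{1/4})$, and Theorem 2.1 applies with $\alpha=2$ and $a=1/2$. The quantity
$$R_n(x_n)\asymp\frac{(1+x_n)(x_n^2+\log n)^{3/2}}{\sqrt n}$$
tends to zero exactly when $h_n=o(n^{1/4})$. This proves the first assertion.

If $h_n/\log n\to\infty$, then $x_n^2\sim2h_n$ and $R_n(x_n)\sim4h_n^2/(9\sqrt n)$. The second assertion follows from Theorems 2.1 and 2.3. ∎

## Appendix A. Proof of Lemma 4.6

For $\theta\ge0$ and real $y$,
$$e^{\min(y,\theta)}\le1+y+\tfrac12e^\theta y^2.$$
Hence, for any martingale differences with conditional variances at most one, each double integral in (4.10) has expectation at most one. In particular $\mathbf EZ_k\le1$, and the terms with $j>J$ have total expectation at most $1/(J+1)$.

We use the Krylov–Bogolyubov argument. Put $Y_i=0$ for $i\le0$, and generate $Y_{k+1}$ successively from $\pi_{b_k}^\sigma$. This is well defined because $Z_k\le e^k$. Let $P_N$ be the average of the laws of $(Y_{i+k})_{i\in\mathbf Z}$ over $0\le k<N$. Since $\mathbf EY_i^2\le1$, these laws are tight on $\mathbf R^{\mathbf Z}$. A subsequence converges weakly to a shift-invariant law $P$.

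Each term of the series for $Z_0$ is a bounded continuous function of finitely many coordinates. The bound $1/(J+1)$ on the expected remainder holds under every $P_N$, and hence under $P$. Thus $Z_0$ is $P$-almost surely finite, and the pair $(Y,Z_0)$ converges in law along the subsequence.

Let $g$ be a bounded continuous function on $\mathbf R$, and let $h$ be a bounded continuous function of finitely many $Y_i$ with $i\le0$. The integral $\pi_{b_0}^\sigma(g)$ is a bounded continuous function of $Z_0$. So the identity
$$\mathbf E\big[h\,\big(g(Y_1)-\pi_{b_0}^\sigma(g)\big)\big]=0\tag{A.1}$$
passes from $P_N$ to $P$. It then extends to all bounded $h$ measurable with respect to the past.

Every invariant event agrees $P$-almost surely with an event of the past. We may therefore condition (A.1) on the invariant $\sigma$-field. Using countable determining families of $g$ and $h$, we see that almost every ergodic component of $P$ satisfies (A.1) and $Z_0<\infty$ almost surely.

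Choose such a component. Under it, $Y$ has the required conditional laws. In particular it is a martingale difference sequence with conditional variances one, so $\mathbf EZ_k\le1$ by the first paragraph. ∎
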